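\documentclass[english,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{babel}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\If}{\leftarrow}
\newcommand{\false}{\mathit{false}}
\newcommand{\Defs}{\mathit{Defs}}
\newcommand{\diff}{\mathit{diff}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Item}[1]{\par\smallskip\noindent #1}

\title{A Short Soundness Proof for Transformations\\
of Constrained Horn Clauses\\ with Difference Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for CHC Transformations}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider the transformation rules by which De Angelis, Fioravanti,
Pettorossi, and Proietti remove algebraic data types from Constrained Horn
Clauses. Their Soundness Theorem says that satisfiability of the transformed
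clauses implies satisfiability of the initial ones. It assumes that the
predicates are stratified into levels, and that each definition used for
folding is also unfolded with respect to an atom of its own level.
The published proofs rest on general correctness theories for logic program
transformation. We give a direct proof of about one page, which uses no
earlier result on transformations. It selects a minimal atom lost by the
transformation and follows one ground clause for that atom through the
transformation steps. The only invariant is an inequality between two natural
numbers.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many program verification tasks can be expressed as satisfiability problems
for {\it Constrained Horn Clauses} (CHCs)~\cite{BGMR15}. Such problems are hard
for solvers when the clauses involve {\it algebraic data types} (ADTs), like
lists or trees. One remedy is to transform the clauses until only integers and
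booleans are left~\cite{DFPP18}.

De Angelis, Fioravanti, Pettorossi, and Proietti~\cite{DFPP20} strengthened
this method by adding to the fold/unfold rules a {\it differential
replacement} rule, which brings in auxiliary predicates that act as lemmas.
Their main theorem \cite[Theorem~1]{DFPP20} states that the resulting seven
rules are {\it sound}: if the final set of clauses is satisfiable, so is the
initial one. The hypotheses are that the initial set is stratified, and that
every definition used for folding is unfolded with respect to an atom of the
same level as its head.

The difficulty is that folding and replacement can turn a clause into a
useless circular one. The proof in~\cite{DFPP20} translates the rules into
another system and appeals, for this point, to the theory of well-founded
annotations~\cite{PP08}. The journal version~\cite{DFPP22} appeals instead to
the theorems of Tamaki and Sato~\cite{TS84,TS86} and of Etalle and
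Gabbrielli~\cite{EG96}, and observes that the proofs of the former can be
extended to constraints.

This paper makes two contributions.

\Item{(1)} We prove the Soundness Theorem directly, under the original
hypotheses. Like Tamaki and Sato, we weigh an atom by its cheapest proof tree.
The simplification comes from fixing the level of a counterexample {\it before}
defining the weights. Then only that level has to be counted, and it suffices
to follow a single ground clause. We build no proof trees for the intermediate
sets of clauses, attach no measures to derived clauses, and do not reorder the
steps.

\Item{(2)} We show that an auxiliary rule on which both published proofs rely
is unsound if its side condition is read literally. Our proof does not use
this rule, so the theorem is unaffected. We also make explicit how the
unfolding rule must be read when it meets a newly defined predicate.

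\smallskip
Section~\ref{sec:example} illustrates the weights on an example.
Section~\ref{sec:chc} fixes the notation, and Section~\ref{sec:rules} states
the rules and the theorem. Section~\ref{sec:proof} contains the whole proof.
Section~\ref{sec:related} compares it with earlier ones. The counterexamples
for Point~(2) are in the Appendix.

\section{A Motivating Example}\label{sec:example}

We use a reduced form of the running example of~\cite{DFPP20}. Together with
the usual clauses for {\tt append} and {\tt len}, the following clauses say
that reversing a list preserves its length.

{\small
\begin{verbatim}
1. false :- I\=J, rev(Xs,Rs), len(Xs,I), len(Rs,J).
2. rev([],[]).
3. rev([X|Xs],Rs) :- rev(Xs,Ts), append(Ts,[X],Rs).
\end{verbatim}
}

\noindent
Two predicates without list arguments are defined by:

{\small
\begin{verbatim}
4. new(I,J) :- rev(Xs,Rs), len(Xs,I), len(Rs,J).
5. diff(J0,X,J) :- append(Ts,[X],Rs), len(Rs,J), len(Ts,J0).
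\end{verbatim}
}

\noindent
Unfolding clause~4 with respect to {\tt rev} and then {\tt len} gives a base
case and clause~6 below. Differential replacement using clause~5 turns
clause~6 into clause~7, and folding using clause~4 gives clause~8.

{\small
\begin{verbatim}
6. new(I,J) :- I=I0+1, rev(Xs,Ts), len(Xs,I0),
               append(Ts,[X],Rs), len(Rs,J).
7. new(I,J) :- I=I0+1, rev(Xs,Ts), len(Xs,I0),
               len(Ts,J0), diff(J0,X,J).
8. new(I,J) :- I=I0+1, new(I0,J0), diff(J0,X,J).
\end{verbatim}
}

Had we folded clause~4 using itself, we would have obtained the tautology
{\tt new(I,J) :- new(I,J)} and lost every fact about {\tt new}. To see why
clause~8 is different, weigh a true atom by the number of times its derivation
from the original clauses and definitions uses clauses~2 and~3. For $i>0$, the
atom ${\tt new}(i,i)$ has weight $i+1$, and so has the body of clause~4 that
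derives it. Unfolding {\tt rev} lowers the weight of the body to~$i$.
Replacement exchanges atoms of weight~$0$, and folding keeps the weight at~$i$.
Thus the body stays lighter than the head. We will show that this
calculation, made for one suitably chosen atom, proves soundness in general.

\section{Constrained Horn Clauses}\label{sec:chc}

The {\it values} are the integers, the booleans, and the finite terms built
from them by ADT constructors. A {\it constraint} is a quantifier-free formula
of linear integer arithmetic and booleans, possibly with equalities between
ADT terms. A {\it clause} has the form $H\If c,G$, where $c$ is a constraint,
$G$ is a conjunction of atoms, and $H$ is an atom or $\false$. The order of
the atoms in a conjunction is irrelevant, but repetitions count. Clauses are
taken up to renaming of variables. We regard $\false$ as an atom without
arguments that never occurs in a body.

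A {\it ground atom} is a predicate applied to values. A {\it valuation}
$\sigma$ gives every variable a value of its type. If $\sigma$ satisfies $c$,
then $H\sigma\If G\sigma$, with all arguments evaluated, is a {\it ground
instance} of $H\If c,G$.

Let $P$ be a set of clauses. A {\it proof tree} from $P$ is a finite tree of
ground atoms in which each node $b$, with children $G$, is assigned a clause
of $P$ that has $b\If G$ as a ground instance. By $M(P)$ we denote the set of
the roots of these trees. It is the least set of ground atoms closed under
the ground instances of $P$ (see~\cite{JM94}). The models of $P$ are the
closed sets that do not contain $\false$. Hence $P$ is {\it satisfiable} iff
$\false\notin M(P)$.

Let $F$ be a conjunction whose variables form two disjoint tuples $X$ and $Y$.
We call $F$ {\it total and functional} with respect to $P$, and write
$F(X;Y)$, if for each value of $X$ there is exactly one value of $Y$ for which
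all atoms of $F$ are in $M(P)$. This includes the total, functional
conjunctions of~\cite{DFPP20}. Clauses with head $\false$ have no effect on
this notion.

\section{Transformation Rules and Their Soundness}\label{sec:rules}

A {\it level mapping} $\ell$ assigns a natural number to each predicate, and
hence to each atom. We put $\ell(\false)=\omega$, so that the level conditions
below always hold for clauses with head $\false$. A set of clauses is
{\it stratified} if no body atom has a higher level than the head of its
clause.

A {\it transformation sequence} $P_0\Rightarrow\dots\Rightarrow P_n$ starts
from a stratified set~$P_0$ and obtains each $P_{i+1}$ from $P_i$ by one of
the following rules of~\cite{DFPP20}. The set $\Defs_i$ consists of the
{\it definitions}, that is, the clauses added by Rule~R1, in the first $i$
steps. In Rules R2--R7, $C$ is a clause of $P_i$. Totality and functionality
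refer to $P_0\cup\Defs_i$.

\Item{(R1) {\it Definition.}} Add a clause
$\mathit{newp}(X_1,\dots,X_r)\If d,B$, where $\mathit{newp}$ does not occur in
$P_0,\dots,P_i$, the predicates of $B$ occur in $P_0$, and the variables
$X_1,\dots,X_r$ occur in $d,B$. The level of $\mathit{newp}$ is the greatest
level in $B$ (or $0$, if $B$ is empty).

\Item{(R2) {\it Unfolding.}} Replace $C$: $H\If c,A,G$ by its {\it resolvents}
$H\If c,d,A\!=\!K,B,G$, one for each clause $K\If d,B$ of $P_0\cup\Defs_i$,
renamed apart, whose head has the predicate of $A$. Here $A\!=\!K$ equates
corresponding arguments. These equations are solved by unification, those
between integer or boolean terms being left to the constraint, and resolvents
with unsatisfiable constraints are dropped. Neither simplification changes the
ground instances.

\Item{(R3) {\it Folding.}} Let $C$ be $H\If c,B\vartheta,G$ for a definition
$D$: $K\If d,B$ in $\Defs_i$ and a substitution $\vartheta$. If $c$ implies
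$d\vartheta$ and $\ell(H)\geq\ell(K)$, replace $C$ by $H\If c,K\vartheta,G$.
We then say that $D$ is {\it used for folding}.

\Item{(R4) {\it Clause Deletion.}} Remove $C$ if its constraint is
unsatisfiable.

\Item{(R5) {\it Functionality.}} Replace $C$: $H\If c,F(X;Y),F(X;Z),G$ by the
clause $H\If c,Y\!=\!Z,F(X;Y),G$.

\Item{(R6) {\it Totality.}} Replace $C$: $H\If c,F(X;Y),G$ by $H\If c,G$, if
no variable of $Y$ occurs in the latter clause.

\Item{(R7) {\it Differential Replacement.}} Let $C$ be $H\If c,F(X;Y),G$, and
let $D$: $\diff(Z)\If d,F(X;Y),R(V;W)$ be in $\Defs_i$. If no variable of $W$
occurs in~$C$, $c$ implies $d$, and $\ell(H)>\ell(\diff)$, replace $C$ by
$H\If c,R(V;W),\diff(Z),G$.

\medskip
In~\cite{DFPP20}, Rule~R2 takes its clauses from $P_0$ alone. This is the same
rule whenever the predicate of $A$ occurs in $P_0$, the only case in which it
is applied there. For a newly defined predicate it would simply erase $C$,
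which is unsound (see the Appendix). So that case must be either excluded or
treated as above. The theorem covers both choices.

\begin{theorem}[Soundness]\label{thm:sound}
Let $P_0\Rightarrow\dots\Rightarrow P_n$ be a transformation sequence by Rules
{\rm R1--R7}, with $P_0$ stratified, such that$\,:$

\Item{\rm (U)} every definition used for folding is unfolded, at some earlier
or later step, with respect to an atom of the same level as its head.

\smallskip\noindent
Then $M(P_0\cup\Defs_n)\subseteq M(P_n)$. In particular, if $P_n$ is
satisfiable, so is $P_0$.
\end{theorem}

\section{Proof of the Soundness Theorem}\label{sec:proof}

Let $S=P_0\cup\Defs_n$, $M=M(S)$, and $N=M(P_n)$. The set $S$ is stratified.
Since each definition has a fresh head predicate, we may read Rules R2
and R5--R7 with $S$ in place of $P_0\cup\Defs_i$. Suppose that
$M\not\subseteq N$, and let $k$ be the least level of an atom in
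$M\setminus N$.

\Item{\bf Weights.}
A clause of $S$ has {\it cost} $1$ if its head has level $k$ and it is not a
definition used for folding. The other clauses of $S$ have cost $0$. If
$b\in M$ and $\ell(b)\leq k$, the {\it weight} $w(b)$ is the least total cost
of a proof tree for $b$ from $S$, summed over its nodes. All other ground atoms
have weight $\infty$. The weight of a conjunction is the sum of the weights of
its atoms. Since $S$ is stratified,
\begin{equation}\label{eq:low}
w(b)=0\quad\text{if $b\in M$ and $\ell(b)<k$.}
\end{equation}
Splitting a proof tree at its root gives, for $\ell(b)\leq k$ and with
$\min\emptyset=\infty$,
\begin{equation}\label{eq:min}
w(b)=\min\,\{\cost(D)+w(G)\mid b\If G\text{ is a ground instance of }D\in S\}.
\end{equation}

Choose $a\in M\setminus N$ of least weight. By the choice of $k$, we have that
$w(a)$ is finite and $\ell(a)=k$. Moreover, every atom of weight less than
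$w(a)$ is in $N$. Call a clause {\it light} if it has a ground instance
\[
a\If G\qquad\text{with}\qquad w(G)<w(a).
\]
The set $P_n$ has no light clause, for otherwise all atoms of $G$ would be in
$N$, and so would $a$. We reach a contradiction by showing that some $P_i$ has
a light clause, and that every later step leaves one.

Both parts use the following observation. Suppose that a clause has a ground
instance $a\If b,G$ whose body has finite weight, and that it is unfolded with
respect to the atom that gives $b$. By~(\ref{eq:min}), some $D\in S$ has a
ground instance $b\If G'$ with $w(b)=\cost(D)+w(G')$. Therefore,
\begin{equation}\label{eq:unf}
\begin{array}{c}
a\If G',G\ \text{ is a ground instance of a resolvent, and}\\[1mm]
w(G',G)=w(b,G)-\cost(D).
\end{array}
\end{equation}

\Item{\bf Some $P_i$ has a light clause.}
By~(\ref{eq:min}), some $C\in S$ has a ground instance $a\If G$ with
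$w(a)=\cost(C)+w(G)$. If $\cost(C)=1$, then $C$ is light, and like every clause
of $S$ it belongs to some $P_i$. Otherwise $w(G)=w(a)$ and $C$ is a definition
used for folding. By~(U), some step unfolds $C$ with respect to an atom of
level~$k$. The predicate of that atom occurs in $P_0$, so its clauses in $S$
are not definitions and have cost $1$. By~(\ref{eq:unf}), that step produces a
light clause.

\Item{\bf If $P_i$ has a light clause, so has $P_{i+1}$.}
Let $C\in P_i$ be light, and let $\sigma$ be a valuation that witnesses this.
The body atoms of $C\sigma$ have finite weight, so they are in~$M$. We may
assume that the step removes $C$. This excludes R1, and also R4, because
$\sigma$ satisfies the constraint of $C$. We check the other rules, in the
notation of Section~\ref{sec:rules}.

\Item{(R2)} By~(\ref{eq:unf}), one of the resolvents is light.

\Item{(R3)} As $\sigma$ satisfies $c$, it satisfies $d\vartheta$. So
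$K\vartheta\sigma\If B\vartheta\sigma$ is a ground instance of~$D$. Since
$\cost(D)=0$ and $\ell(K)\leq\ell(H)=k$, Equation~(\ref{eq:min}) gives
$w(K\vartheta\sigma)\leq w(B\vartheta\sigma)$. Hence the new clause is light.

\Item{(R5, R6)} The valuation $\sigma$ satisfies the constraint of the new
clause (for R5, by functionality of $F$ in $M$). Atoms are only deleted, so the
new clause is light.

\Item{(R7)} By totality of $R$, we can change $\sigma$ on $W$ so that the atoms
of $R\sigma$ are in~$M$. This leaves $C\sigma$ unchanged. Now $\sigma$
satisfies $c$, hence $d$, and the atoms of $F\sigma$ and $R\sigma$ are in $M$.
By clause $D$, also $\diff(Z)\sigma$ is in $M$. The added atoms $R\sigma$ and
$\diff(Z)\sigma$ have level at most $\ell(\diff)<\ell(H)=k$, so
by~(\ref{eq:low}) they have weight~$0$. Hence the new clause is light.

\medskip
Thus $P_n$ has a light clause, a contradiction, and so $M\subseteq N$. Finally,
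if $P_n$ is satisfiable, then $\false\notin N$. Since
$M(P_0)\subseteq M\subseteq N$, also $P_0$ is satisfiable.\hfill$\Box$

\section{Related Work and Conclusions}\label{sec:related}

The rules and Theorem~\ref{thm:sound} are due to De Angelis et
al.~\cite{DFPP20}, and the inclusion between least models also appears there
and in~\cite{DFPP22}. The theorem underlies their ADT removal algorithm, which
we have not reconsidered, and later work on contract
verification~\cite{DFPP22b}.

The closest earlier proofs are those of Tamaki and Sato. In~\cite{TS84} they
rank an atom by the size of its smallest proof, discounting the use of a
definition, and show that unfolding earns the decrease that folding needs. We
owe this idea to them. Their invariant says that, in each program of the
sequence, every true atom has a whole proof tree consistent with the ranks.
In~\cite{TS86} they add levels and pass to tuples of weights, in order to allow
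more liberal folding and goal replacement. Etalle and Gabbrielli~\cite{EG96}
carry the fold/unfold results over to constraints, without goal replacement.

Roychoudhury et al.~\cite{RKRR99} abstract such proofs into a framework where
clauses carry measures that are updated at each step. Fioravanti et
al.~\cite{FPP04} use consistent proof trees, with a measure that combines
stratum and size, for constraint programs with negation. Pettorossi and
Proietti~\cite{PP08} add annotations to the predicates, derive a terminating
annotated program, and then erase the annotations. All these works aim at
preserving the model exactly, and several allow rules not considered here. Our
argument gives one inclusion only. The other one does not hold for
Rules~R1--R7 \cite[Example~1]{DFPP20}.

Following a minimal counterexample along a derivation is a standard form of
infinite descent, used for instance to justify cyclic proofs~\cite{BS11}. What
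we add is the way it is combined with the weights. Because the weights are
tailored to the lowest level at which an atom is lost, they are natural numbers
rather than tuples, and the atoms added by differential replacement weigh
nothing. Because only one atom is followed, the invariant concerns one ground
clause rather than a proof tree for each true atom. Finally, the trace starts
only when a light clause appears. So we never have to record which clauses have
been unfolded, and it does not matter whether the unfolding required by~(U)
precedes or follows the foldings.

\section*{Appendix}

The two examples below are not needed for the proof. The first justifies our
reading of Rule~R2. The second explains why we checked Rules R4--R7 directly.

\begin{example}[Unfolding a new predicate]
Start from the unsatisfiable set $P_0=\{\false\If p,\ \ p\If\}$. Define
$q\If p$, unfold this definition to $q\If{}$, and fold the first clause to
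$\false\If q$. Condition~(U) holds. If we now unfold $q$ using only the
clauses of $P_0$, there are no resolvents, and we are left with the satisfiable
set $\{p\If,\ \ q\If\}$.
\end{example}

\begin{example}[Body weakening]
The proofs in~\cite{DFPP20,DFPP22} reduce Rules R4--R7 to a rule called
{\it body weakening}. It replaces $H\If c,c_1,G_1,G$ by $H\If c,c_2,G_2,G$
under two conditions:
(i)~$c_1\wedge G_1\rightarrow\exists T.\,(c_2\wedge G_2)$ is valid in the least
model of the initial definite clauses and the definitions, where $T$ consists
of the variables of $c_2,G_2$ that do not occur in $H,c,G$; and
(ii)~each atom that occurs in $G_2$ but not in $G_1$ has level below $\ell(H)$.
Consider the unsatisfiable set:

{\small
\begin{verbatim}
false :- X=1, p(X).    p(X) :- X=0.    p(X) :- X>0, Y=X-1, p(Y).
\end{verbatim}
}

\noindent
Its least model makes $p(x)$ true exactly for $x\geq0$. In the last clause,
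let $c$ be $X>0$, let $c_1$ be $Y=X-1$, let $c_2$ be $Y=X$, and let $G_1$ and
$G_2$ both be $p(Y)$. Then $T=\{Y\}$. Condition~(i) holds because $p(X-1)$
implies $p(X)$, and Condition~(ii) is vacuous. The clause becomes
{\tt p(X) :- X>0, Y=X, p(Y)}, and the new set has the model $\{p(0)\}$. No
folding has taken place, so (U) holds.

Hence the intermediate results on body weakening (Theorems~3 and~4 in the
appendix of~\cite{DFPP20}, Theorems~2 and~4 in~\cite{DFPP22}) fail when (ii) is
read literally. The reason is that an atom common to $G_1$ and $G_2$ may change
its value when $T$ is quantified anew. The example concerns only this
formulation of the rule, not the results of~\cite{PP08,TS86}. In Rules R5--R7
the retained atoms keep their values, and this is what
Section~\ref{sec:proof} uses.
\end{example}

\end{document}
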